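\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{Parity, Sign Patterns, and Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many layers does a transformer need to tell whether a binary word has an odd number of ones? Kozachinskiy, Steifer and Wa{\l}\c{e}ga showed that one is too few: the functions computed by a one-layer transformer have average sensitivity at most $\sqrt n\,(\log n)^{O(1)}$, whereas PARITY has average sensitivity $n$. They also built a four-layer softmax transformer for PARITY whose positional encoding is length-independent and polynomially bounded.

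We give short, self-contained proofs of both theorems. For the first, we obtain the bound $O(\sqrt{n\log n})$ from a telescoping inequality, a count of the cells of a hyperplane arrangement, and a union bound. Neither quantifier elimination nor any theorem on polynomial threshold functions is used. For the second, we write down a transformer with two layers, one head and dimension seven, whose correctness comes down to factoring a cubic.
\end{abstract}

\section{Introduction}

Suppose that your transformer keeps failing on some task, and you must decide whether to train it longer or to add a layer. An expressivity theorem can settle the matter: if no choice of weights solves the task at the current depth, training will not help. Such a theorem is most useful when its proof also shows which feature of the architecture is in the way.

The standard test case is PARITY, the sum of the input bits modulo $2$. Transformers with unique hard attention cannot compute it at any fixed depth \citep{hahn}. With softmax attention, \citet{cc} compute it in two layers, using a positional encoding that depends on the input length. \citet{ks} remove this dependence with three layers of full attention.

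\citet{ksw} proved the two theorems that concern us here. The main one says that the functions computed by a one-layer transformer have average sensitivity at most $\sqrt n\,(\log n)^{O(1)}$, which rules out PARITY. The other provides a four-layer softmax transformer for PARITY that tolerates causal masking and has a length-independent, polynomially bounded positional encoding. Its analysis goes through asymptotic expansions of power sums with real exponents and a splitting of the input into sparse words.

Their proof of the main theorem has two parts. First, quantifier elimination over the reals reduces the transformer to boundedly many polynomial threshold functions (PTFs) of bounded degree. Second, the sensitivity of each PTF is bounded by a theorem of \citet{kanegl}, which rests on random restrictions, regularity and invariance principles. The first part is easy to shorten, because the softmax denominators are positive and can be cleared. \citet{hsu} and \citet{rst} do this to bound the number of heads needed for PARITY when the read-out is rational or linear, respectively. Hsu also treats ReLU networks under a margin assumption, but for average sensitivity he too relies on Kane's theorem.

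The difficulty is therefore in the second part. Kane's theorem can now be replaced by the asymptotic Gotsman--Linial conjecture, proved by \citet{openai}: a PTF of degree $D$ has average sensitivity at most $8D\sqrt n$. This is the shortest earlier route that we know of, and it even removes the logarithms. It orthogonalizes the polynomials on the cube with respect to a weight, estimates commutators of the resulting degree operator in two norms, recovers an edge count from an anticommutator, and bounds the latter by a coupling inequality.

\paragraph{Our results.}
We show that the general theory of PTFs is not needed. One attention layer compresses its input to \emph{boundedly many linear forms}, and the earlier arguments discard this information when they pass to arbitrary PTFs. Keeping it gives an elementary proof of the bound $O(\sqrt{n\log n})$.

The model is the textbook proof that a monotone function $f$ has average sensitivity $O(\sqrt n)$. There, the probability that bit $i$ is sensitive is proportional to the correlation of $f$ with that bit. Our functions are not monotone. However, for each $i$ we write down a bounded function $g_i$ that is monotone in bit $i$ and increases whenever that bit is sensitive. As there are only boundedly many linear forms, the vector $(g_1,\dots,g_n)$ takes polynomially many values, and a random input is unlikely to correlate well with any of them.

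The closest earlier argument we know is that of \citet{kanehs}, who extends the same textbook proof to a bound of $O(\sqrt{n\log k})$ for intersections of $k$ halfspaces. Our $g_i$ is a finite-difference form of the sign count in the classical Budan--Fourier theorem \citep[see][Chapter~2]{bpr}.

We also simplify the construction for PARITY. With the right weights, the first layer gives $1/(x_1+\dots+x_n+1)$ exactly, up to a known factor, and then no approximation has to be analysed. The transformer meets all the requirements of \citet{ksw} with two layers instead of four, which is optimal by the lower bound.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} fixes the model and states two standard facts. Section~\ref{sec:lower} proves the sensitivity bound, and Section~\ref{sec:construction} presents the transformer for PARITY. The Appendix proves the two standard facts, so no argument in the paper depends on an outside result.

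\section{Background}
\label{sec:background}

\paragraph{Basic Notation.}
We write $e_1,e_2,\dots$ for the standard basis vectors and $\sgn(t)\in\{-1,0,1\}$ for the sign of $t$, with $\sgn(0)=0$. Probabilities and expectations refer to the uniform distribution. PARITY is the sequence of functions $x\mapsto (x_1+\dots+x_n)\bmod 2$ on $\{0,1\}^n$, $n\ge1$.

\paragraph{Attention Layers.}
We use the model of \citet{ksw} unchanged. A layer of dimension $d$ with $H$ heads maps $\alpha_1,\dots,\alpha_n\in\R^d$ to $\beta_1,\dots,\beta_n\in\R^d$ by
\begin{gather}
L^{(k)}_{ij}=\frac{\langle K^{(k)}\alpha_i,Q^{(k)}\alpha_j\rangle}{\sqrt d},
\qquad
h^{(k)}_j=\frac{\sum_i \exp(L^{(k)}_{ij})\,V^{(k)}\alpha_i}{\sum_i \exp(L^{(k)}_{ij})}
\qquad (k=1,\dots,H),\label{eq:head}\\
h_j=W_O\big(h_j^{(1)},\dots,h_j^{(H)}\big),
\qquad
\beta_j=W_2\,\mathrm{ReLU}\big(W_1(h_j+\alpha_j)+b_1\big)+b_2.\label{eq:ffn}
\end{gather}
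The parameters are $K^{(k)},Q^{(k)},V^{(k)},W_1,W_2\in\R^{d\times d}$, $W_O\in\R^{d\times dH}$ and $b_1,b_2\in\R^d$, and ReLU applies $t\mapsto\max\{0,t\}$ to each coordinate. The sums run over $i\le n$ under \emph{full attention} and over $i\le j$ under \emph{causal masking}. The two coincide at $j=n$.

\paragraph{Transformers.}
A transformer has a finite vocabulary $\mathcal V\supseteq\{0,1,\bot\}$, an arbitrary embedding $\mathrm E\colon\mathcal V\times\mathbb N^2\to\R^d$, a list of layers, and a matrix $W\in\R^{\mathcal V\times d}$. Given $x_1\dots x_n$, it passes the vectors $\alpha_i=\mathrm E(x_i,i,n)$ through the layers. If $\beta_n$ is the final vector in position $n$, the answer is the token with the largest entry in $W\beta_n$, or $\bot$ in case of a tie. (Applying softmax to $W\beta_n$ first makes no difference.) The transformer \emph{computes} a sequence of functions $f_n\colon\{0,1\}^n\to\{0,1\}$ if it answers $f_n(x)$ for all $n$ and all $x\in\{0,1\}^n$.

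An embedding has \emph{standard form} when it is a sum $\mathrm{TE}(x)+\mathrm{PE}(i,n)$ with $\mathrm{TE}(x)\in\{0,1\}^d$. The positional encoding $\mathrm{PE}$ is \emph{length-independent} when it ignores $n$, and \emph{polynomially bounded} when its $\ell_\infty$-norm is at most a polynomial in $i$.

\paragraph{Average Sensitivity.}
Let $x^{i\to b}$ be the word $x$ with its $i$th bit set to $b$. For a function $f$ on $\{0,1\}^m$, with values in any set, the \emph{average sensitivity} is
\[
as(f)=\sum_{i=1}^m\Pr\big[f(x^{i\to0})\ne f(x^{i\to1})\big].
\]
If the values of $\varphi_1,\dots,\varphi_t$ determine the value of $f$, then $f$ can change only when some $\varphi_j$ does, so
\begin{equation}\label{eq:subadd}
as(f)\le as(\varphi_1)+\dots+as(\varphi_t).
\end{equation}

\paragraph{Two Standard Facts.}
The first fact is a crude version of the classical count of cells in a hyperplane arrangement. The second is the union bound for random sums, in the form known as the finite class lemma \citep{massart}. Each is proved in a few lines in Appendix~\ref{app}.

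\begin{lemma}\label{lem:cells}
If $\ell_1,\dots,\ell_M$ are linear forms on a real vector space of dimension $R$, then the sign pattern $(\sgn\ell_1(y),\dots,\sgn\ell_M(y))$ takes at most $(2M+1)^R$ values.
\end{lemma}

\begin{lemma}\label{lem:max}
Let $H>0$ and $B>1$, and let $G\subseteq[-H,H]^m$ be a non-empty set of at most $B$ vectors. For uniform $\varepsilon\in\{-1,1\}^m$, we have $\Ex\max_{w\in G}\langle\varepsilon,w\rangle\le H\sqrt{2m\ln B}$.
\end{lemma}

\section{One Layer Is Not Enough for PARITY}
\label{sec:lower}

The first lemma describes what one layer can compute once the last input bit is fixed.

\begin{lemma}\label{lem:structure}
Let a 1-layer transformer of dimension $d$ with $H$ heads compute $\{f_n\}_{n\ge1}$, and put $r=(d+1)H$. For each $n\ge2$ and $b\in\{0,1\}$, there are an affine map $z\colon\R^{n-1}\to\R^r$ and $d+2^d$ polynomials on $\R^r$ of degree at most $H$ whose signs at $z(x)$ determine $f_n(x,b)$ for all $x\in\{0,1\}^{n-1}$.
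\end{lemma}

The second lemma takes the place of Kane's theorem.

\begin{lemma}\label{lem:main}
Let $z\colon\R^m\to\R^r$ be affine, let $P$ be a polynomial on $\R^r$ of degree at most $H$, where $m,H\ge1$, and put $R=\binom{r+H}{H}$. Then the function $\varphi(x)=\sgn P(z(x))$ on $\{0,1\}^m$ satisfies
\[
as(\varphi)\le 2H\sqrt{2Rm\ln\big(2m(H+1)+1\big)}.
\]
\end{lemma}

Together they give the main theorem of \citet{ksw}, with $1/2$ as the exponent of the logarithm.

\begin{theorem}\label{thm:lower}
If a 1-layer transformer, with either type of attention, computes $\{f_n\}_{n\ge1}$, then $as(f_n)=O(\sqrt{n\log n})$. The implied constant depends only on the dimension and the number of heads.
\end{theorem}

Every bit flip changes PARITY, so its average sensitivity is $n$.

\begin{corollary}\label{cor:parity}
A transformer that computes PARITY has at least two layers.
\end{corollary}

\begin{remark}
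Lemma~\ref{lem:main} is useful because $r$ does not grow with $m$. It says nothing about general PTFs, where $r=m$. If the theorem of \citet{openai} is used in its place, the bound in Theorem~\ref{thm:lower} becomes $O(\sqrt n)$. \citet{ksw} observe that a one-layer transformer attains this order by computing majority. So the elementary argument loses only a factor of $\sqrt{\log n}$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:structure}}

We write each head as a ratio of affine functions, following \citet{ksw}, and clear denominators, following \citet{hsu}.

Only position $n$ matters for the answer, and fixing the last bit fixes $\alpha_n$. For $j=n$, the $i$th term of either sum in \eqref{eq:head} then depends on the $i$th bit alone. Every function of one bit is affine. Hence $h_n^{(k)}=N_k/D_k$, where the numerator $N_k\in\R^d$ and the denominator $D_k$ are affine in $x$, and $D_k>0$ on the cube. Let $z=(N_1,D_1,\dots,N_H,D_H)$.

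Put $u=W_1(h_n+\alpha_n)+b_1$. The answer is always $0$ or $1$, so it is determined by the sign of the difference between the entries of $W\beta_n$ for these two tokens. By \eqref{eq:ffn}, this difference equals $c_0+\sum_{j=1}^d c_j\max\{0,u_j\}$ for some constants $c_j$. The answer is therefore determined by the signs of the $d+2^d$ quantities
\[
u_1,\dots,u_d\qquad\text{and}\qquad c_0+\sum_{j\in S}c_ju_j\quad\big(S\subseteq\{1,\dots,d\}\big),
\]
since the first $d$ signs tell us which set $S=\{j:u_j>0\}$ to consult. Each of these quantities has the form $a_0+\sum_k\langle a_k,N_k\rangle/D_k$, with $a_0\in\R$ and $a_k\in\R^d$ independent of $x$. Multiplying it by $D_1\cdots D_H$ preserves its sign and gives a polynomial in $z$ of degree at most $H$. \qed

\subsection{Proof of Lemma~\ref{lem:main}}

Write $z(x)=v_0+x_1v_1+\dots+x_mv_m$. For a polynomial $F$ on $\R^r$, let $(\Delta_iF)(y)=F(y+v_i)-F(y)$. This operation lowers the degree, so $\Delta_i^HP$ is constant. For $1\le i\le m$ and $0\le j\le H$, define
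\[
s_{i,j}(x)=\sgn\big((\Delta_i^jP)(z(x))\big),
\qquad
g_i(x)=\sum_{j=0}^{H-1}s_{i,j}(x)\,s_{i,j+1}(x).
\]
Note that $s_{i,0}=\varphi$ and $|g_i|\le H$.

\paragraph{Step 1: $g_i$ increases when bit $i$ is sensitive.}
We claim that
\begin{equation}\label{eq:monotone}
g_i(x^{i\to1})-g_i(x^{i\to0})\ \ge\ \big|\varphi(x^{i\to1})-\varphi(x^{i\to0})\big|.
\end{equation}
Fix $i$ and $x$, and abbreviate $s_j=s_{i,j}(x^{i\to0})$, $s_j'=s_{i,j}(x^{i\to1})$ and $\delta_j=s_j'-s_j$. Let $0\le j<H$. Switching bit $i$ from $0$ to $1$ adds $v_i$ to $z$, so it changes the value of $\Delta_i^jP$ by a number of sign $s_{j+1}$. The sign of $\Delta_i^jP$ can move only in that direction, which means that $\delta_js_{j+1}=|\delta_j|$. Therefore
\[
s_j's_{j+1}'-s_js_{j+1}\ =\ \delta_js_{j+1}+s_j'\delta_{j+1}\ \ge\ |\delta_j|-|\delta_{j+1}|.
\]
Summed over $j$, the right-hand side telescopes to $|\delta_0|-|\delta_H|$. Since $\Delta_i^HP$ is constant, $\delta_H=0$, and \eqref{eq:monotone} follows.

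\paragraph{Step 2: the vector $g=(g_1,\dots,g_m)$ takes few values.}
The vector $g(x)$ is determined by the $m(H+1)$ signs $s_{i,j}(x)$. Each of them is the sign of a fixed linear form in the $R$ monomials of degree at most $H$ in $z(x)$. By Lemma~\ref{lem:cells}, the set $G=\{g(x):x\in\{0,1\}^m\}$ has at most $B=(2m(H+1)+1)^R$ elements.

\paragraph{Step 3: averaging.}
Let $\varepsilon_i=2x_i-1$. The right-hand side of \eqref{eq:monotone} is at least $1$ whenever it is non-zero, and the left-hand side has expectation $2\,\Ex[\varepsilon_ig_i(x)]$. Summing over $i$ and applying Lemma~\ref{lem:max}, we get
\[
as(\varphi)\ \le\ 2\,\Ex\langle\varepsilon,g(x)\rangle\ \le\ 2\,\Ex\max_{w\in G}\langle\varepsilon,w\rangle\ \le\ 2H\sqrt{2m\ln B},
\]
which is the stated bound. \qed

\subsection{Deriving Theorem~\ref{thm:lower} from Lemmas~\ref{lem:structure} and~\ref{lem:main}}

The numbers $r$ and $R$ depend only on $d$ and $H$. So the two lemmas and \eqref{eq:subadd} give $as(f_n(\cdot,b))=O(\sqrt{n\log n})$ for $b=0,1$, with a constant depending only on $d$ and $H$. The last bit contributes at most $1$ to $as(f_n)$, and hence
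\[
as(f_n)\le1+\tfrac12\,as(f_n(\cdot,0))+\tfrac12\,as(f_n(\cdot,1))=O\big(\sqrt{n\log n}\big).
\]
This proves the theorem. \qed

\section{A Two-layer Transformer for PARITY}
\label{sec:construction}

We now match Corollary~\ref{cor:parity} under the design constraints of \citet{ksw}.

\begin{theorem}\label{thm:upper}
PARITY is computed by a transformer with two layers, one head and dimension $7$, whose embedding has standard form and whose positional encoding is length-independent and polynomially bounded. The same weights work with full attention and with causal masking.
\end{theorem}

Let $\Sigma=x_1+\dots+x_n$. We keep the plan of \citet{ksw}: first weigh the ones about $n$ times more heavily than the zeros, and in the end attend to position $\Sigma$ and read off whether it is odd. Selecting a position by a polynomial score that peaks there is also a familiar device \citep[see, e.g.,][]{cookbook}. What is new is the pairing of the weight $n+1$ with a cubic score, which puts the peak exactly at $\Sigma$.

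\begin{proof}
Take $\mathcal V=\{0,1,\bot\}$, $\mathrm{TE}(1)=e_1$ and $\mathrm{TE}(0)=\mathrm{TE}(\bot)=0$. Choose the positional encoding so that
\[
\alpha_i=\big(x_i,\ \ln(i+1),\ 1+1/i,\ (i+1)^2,\ (i+1)^3,\ i\bmod2,\ 0\big).
\]
It does not depend on $n$, and its $\ell_\infty$-norm is $(i+1)^3$.

In both layers let $W_O=W_1=W_2=I$ and $b_1=0$. Let $b_2=0$ in the first layer and $b_2=-\frac54e_7$ in the second. All value vectors will be non-negative multiples of $e_7$, so ReLU only meets non-negative vectors and leaves them unchanged. Thus coordinates $1$ to $6$ never change, each layer adds its head value to coordinate $7$, and $5/4$ is subtracted at the end. We specify the remaining matrices by their action on $a\in\R^7$, and we write $\lambda=1+1/n$.

\medskip
\noindent\emph{First layer.} Let $Ka=a_1e_1$, $Qa=\sqrt7\,a_2e_1$ and $Va=a_1e_7$. Then $L_{in}=x_i\ln(n+1)$, so position $n$ gives weight $n+1$ to each one and weight $1$ to each zero. Its seventh coordinate becomes
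\begin{equation}\label{eq:p}
p=\frac{(n+1)\Sigma}{(n+1)\Sigma+(n-\Sigma)}=\frac{\lambda\Sigma}{\Sigma+1}=\lambda-\frac{\lambda}{\Sigma+1}.
\end{equation}
In particular, $p=0$ if $\Sigma=0$, and $1/2<p\le1$ otherwise.

\medskip
\noindent\emph{Second layer.} Let $Ka=a_4e_1+a_5e_2$, $Qa=\sqrt7\,\big(6a_3e_1-4(a_3-a_7)e_2\big)$ and $Va=a_6e_7$. Keys and values read only coordinates that the first layer left unchanged, and only the query in position $n$ matters. The type of attention therefore plays no role. In position $n$ we have $a_3=\lambda$ and $a_7=p$, so \eqref{eq:p} gives
\[
L_{in}=2\lambda\left(3(i+1)^2-\frac{2(i+1)^3}{\Sigma+1}\right).
\]
Suppose that $\Sigma\ge1$, so that $\Sigma$ is one of the positions. With $s=\Sigma+1$ and $t=i+1$,
\[
L_{\Sigma n}-L_{in}=2\lambda\,\frac{s^3-3st^2+2t^3}{s}=2\lambda\,(t-s)^2\,\frac{s+2t}{s}\ \ge\ 2|i-\Sigma|.
\]
Hence $\sum_{i\ne\Sigma}\exp(L_{in}-L_{\Sigma n})\le2\sum_{k\ge1}e^{-2k}=2/(e^2-1)<1/3$, and position $\Sigma$ receives more than $3/4$ of the attention.

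\medskip
\noindent\emph{Output.} The second layer adds to coordinate $7$ the share $q\in[0,1]$ of attention that goes to odd positions. The final value of this coordinate in position $n$ is thus $y=p+q-5/4$.
\begin{itemize}
\item If $\Sigma$ is odd, then $p>1/2$ and $q>3/4$, so $y>0$.
\item If $\Sigma$ is even and positive, then $p\le1$ and $q<1/4$, so $y<0$.
\item If $\Sigma=0$, then $p=0$ and $q\le1$, so $y<0$.
\end{itemize}
Let the rows of $W$ for the tokens $1$, $0$, $\bot$ be $e_7$, $-e_7$, $0$. These tokens get the scores $y$, $-y$, $0$, so the answer is $\Sigma\bmod2$ for every $n\ge1$.
\end{proof}

To get exactly four layers, as in the original statement, prepend two layers with $V=0$, $W_1=W_2=I$ and $b_1=b_2=0$. They act as the identity on the non-negative vectors $\alpha_i$.

\begin{thebibliography}{99}

\bibitem[Basu et~al.(2006)]{bpr}
S.~Basu, R.~Pollack and M.-F.~Roy.
\emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.

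\bibitem[Chiang and Cholak(2022)]{cc}
D.~Chiang and P.~Cholak.
Overcoming a theoretical limitation of self-attention.
In \emph{Proceedings of ACL}, 2022.

\bibitem[Hahn(2020)]{hahn}
M.~Hahn.
Theoretical limitations of self-attention in neural sequence models.
\emph{Transactions of the Association for Computational Linguistics}, 8:156--171, 2020.

\bibitem[Hsu(2026)]{hsu}
D.~Hsu.
Lower bounds for one-layer transformers that compute parity.
arXiv:2605.12171, 2026.

\bibitem[Kane(2014a)]{kanegl}
D.~M.~Kane.
The correct exponent for the Gotsman--Linial conjecture.
\emph{Computational Complexity}, 23:151--175, 2014.

\bibitem[Kane(2014b)]{kanehs}
D.~M.~Kane.
The average sensitivity of an intersection of half spaces.
In \emph{Proceedings of STOC}, 2014. arXiv:1309.2987.

\bibitem[Kozachinskiy and Steifer(2025)]{ks}
A.~Kozachinskiy and T.~Steifer.
A completely uniform transformer for parity.
arXiv:2501.02535, 2025.

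\bibitem[Kozachinskiy et~al.(2026)]{ksw}
A.~Kozachinskiy, T.~Steifer and P.~A.~Wa{\l}\c{e}ga.
Parity, sensitivity, and transformers.
arXiv:2602.05896, 2026.

\bibitem[Massart(2000)]{massart}
P.~Massart.
Some applications of concentration inequalities to statistics.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 9(2):245--303, 2000.

\bibitem[OpenAI(2026)]{openai}
OpenAI.
Average sensitivity of polynomial threshold functions.
Preprint, 25 September 2026. \url{https://github.com/openai/math}.

\bibitem[Rajaraman et~al.(2026)]{rst}
R.~Rajaraman, R.~Sundaram and A.~Tesfaye.
The head complexity of Boolean functions in single-layer attention.
arXiv:2609.04046, 2026.

\bibitem[Yang et~al.(2025)]{cookbook}
A.~Yang et~al.
The transformer cookbook.
arXiv:2510.00368, 2025.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:cells} and~\ref{lem:max}}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
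We use induction on $M$, for all $R$ at once. If $M=0$ or $R=0$, there is one pattern. Otherwise we may assume that $\ell_M\ne0$, as a zero form creates no new patterns. The signs of $\ell_1,\dots,\ell_{M-1}$ partition the space into at most $(2M-1)^R$ convex cells. The sign of $\ell_M$ splits a cell into at most three parts, and by convexity it can split only a cell that meets $\ker\ell_M$. The induction hypothesis, applied inside this kernel, shows that at most $(2M-1)^{R-1}$ cells do. The number of patterns is thus at most $(2M-1)^R+2(2M-1)^{R-1}\le(2M+1)^R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $\mu$ be the expected maximum and let $t>0$. By Jensen's inequality and the bound $\cosh a\le e^{a^2/2}$,
\[
e^{t\mu}\le\sum_{w\in G}\Ex\,e^{t\langle\varepsilon,w\rangle}=\sum_{w\in G}\prod_{i=1}^m\cosh(tw_i)\le B\,e^{t^2H^2m/2}.
\]
Taking logarithms and setting $t=\sqrt{2\ln B}/(H\sqrt m)$ gives $\mu\le H\sqrt{2m\ln B}$.
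\end{proof}

\end{document}
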